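# A Sharp Smoothness Threshold for Enforcing Unknown Conservation Laws in Learned Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned dynamical model can be accurate at every state and still drift away from the conservation laws of the true system. We determine how much accuracy must be given up to stop this drift when the laws are unknown. A model is given within uniform distance $\delta$ of a continuous vector field on the $d$-dimensional torus, $d\ge2$. We ask for a corrected model, with error at most $K\delta$, that keeps every true conserved quantity of $C^s$ norm at most one ($s>1$) within $\epsilon$ of its initial value, from every initial state and for all time. In the worst case over systems, the least such $K$ is finite for every $\epsilon>0$ **if and only if $s\ge d-1$**. It grows faster than every power of $1/\epsilon$ at $s=d-1$. For $s>d-1$ and $\epsilon\to0$,

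$$K=\epsilon^{-\kappa+o(1)},\qquad \kappa=\frac{s-1}{s-d+1}\,\max\Big\{1,\frac ds\Big\}.$$

No assumption is made on the number, independence or identifiability of the laws. The same threshold holds for unknown monotone quantities. For $d\ge5$, it also decides whether such models can attain the usual uniform-norm minimax rate for Hölder vector fields, under uniform sampling with Gaussian noise. The positive results are existence theorems and do not give an efficient training algorithm.

## 1. Introduction

A long simulation is often judged by what it conserves. Individual trajectories may be unpredictable, but energy, mass and momentum should stay where they started. If a learned vector field has error $\delta$, these quantities can drift at a rate of order $\delta$, so accuracy alone gives no protection at long times.

When the laws are known, one can project the model onto their level sets. Zhang et al. (2023) proposed ConCerNet for the case where they are unknown. It learns an invariant $H$ by contrastive learning and projects the dynamics so that $H$ is conserved exactly. Their aim is a trustworthy model of a general system, obtained without prior knowledge. However, conserving $H$ controls the true laws only if $H$ determines them, and their Kepler experiment shows that a law can be missed. Moreover, two systems that the data cannot distinguish may have different laws. This leads to a first question.

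> **Q1:** *When can a learned model be corrected to obey all the unknown laws of the true system, for all time and to a given tolerance, while losing only a constant factor in accuracy?*

Such a correction has to respect the laws of every system compatible with the model at once. These laws can nearly conflict, and resolving the conflict costs accuracy.

> **Q2:** *How does this cost depend on the tolerance, the dimension and the smoothness of the laws?*

We answer both questions for continuous vector fields on the torus, with uniform error and with laws in the unit ball of $C^s$, $s>1$. Our contributions are as follows.

1. **A threshold.** A constant-factor correction exists at every tolerance exactly when $s\ge d-1$. Below the threshold the obstruction applies to every method, and it already occurs for pairs of $C^\infty$ systems.
2. **The optimal exponent.** For $s>d-1$ the best factor is $\epsilon^{-\kappa+o(1)}$. The exponent has a second transition at $s=d$.
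3. **Optimality of projection.** For $s>d-1$ this exponent is attained by a model that exactly conserves an invariant with $2d+1$ outputs. Every true law in the unit ball is within $\epsilon$ of a function of that invariant.
4. **A statistical consequence.** In Gaussian regression of Hölder vector fields, a fixed tolerance costs nothing in the minimax rate when $s\ge d-1$. When $s<d-1$ and $d\ge5$, a small fixed tolerance forces a polynomially slower rate.

## 2. Background and Related Work

### 2.1 Discovering Conservation Laws

Conserved quantities have been learned by comparing grouped observations (Wetzel et al., 2020; Ha & Jeong, 2021) and from the geometry of trajectories (Liu & Tegmark, 2021). Adriazola et al. (2026) track how learned local invariants break down on larger domains. The theorem of Zhang et al. (2023) treats one scalar law. Under additional assumptions, it shows that functions of that law are directional local minima of their contrastive loss. Our problem does not require the true laws to be identified.

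### 2.2 Dynamical Models with Conservation Guarantees

Hamiltonian networks (Greydanus et al., 2019) conserve a learned energy. Chen & Tao (2021) prove long-time error bounds for learned symplectic maps of integrable systems. White et al. (2023; 2024) enforce given constraints by stabilization and projection. FINDE (Matsubara & Yaguchi, 2023) and ConCerNet enforce learned constraints.

The closest guarantee we know for a true invariant is that of Wang (2026). It certifies a finite horizon, equal to a tolerance budget divided by a drift per step. It evaluates a known invariant, and it requires a lower bound on the smallest singular value of the Jacobian when there are several. We know of no earlier smoothness threshold or optimal exponent for enforcing unknown $C^s$ laws.

| Approach | Required input | Quantities controlled | Horizon |
|---|---|---|---|
| White et al. | the laws | the given laws | infinite |
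| FINDE, ConCerNet | number of learned outputs | the learned function | infinite |
| Wang | the laws, for certification | the given laws, to a tolerance | finite |
| This paper | error bound $\delta$, smoothness $s\ge d-1$ | all true laws in the unit $C^s$ ball, to a tolerance | infinite |

### 2.3 Critical Values and Random Partitions

Our lower bound adapts Whitney's (1935) function that is nonconstant on an arc of critical points. Hurley (1995) and Pageault (2013) connected such functions with Lyapunov functions of chain recurrent flows.

Our upper bound uses Yomdin's (1983) method for estimating near-critical values and, at the threshold, the form of Sard's theorem due to Bates (1993). Passing from local Sard estimates to global quantitative transversality goes back to Donaldson (1996). We do it with randomly ordered cells and random offsets, ideas from metric partitioning (Călinescu et al., 2005; Miller et al., 2013), together with the Lovász local lemma.

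## 3. Proposed Method

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Vector fields are continuous, and $\|f\|=\max_x|f(x)|$. For $s>1$ write $s=k+\alpha$, with $k$ an integer and $0<\alpha\le1$. Let $\|g\|_s$ be the maximum of the sup norms of the partial derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. Thus for integer $s$ our class $C^s$ is $C^{s-1,1}$.

The input is a trained model $v$, an error bound $\delta$ and a resolution $\epsilon$. A field $f$ is *admissible* if $\|f-v\|\le\delta$.

### 3.1 Step 1: Building an Invariant from Candidate Laws

Call $g$ a *candidate* if $\|g\|_s\le1$ and $f\cdot\nabla g=0$ for some admissible $f$. Take a grid $Z$ of $O(\epsilon^{-d})$ points such that every state is within $\epsilon/(2\sqrt d)$ of $Z$. For each ordered pair $z,z'\in Z$, choose a candidate that maximizes $g(z)-g(z')$ to within $\epsilon$. List these functions and their negatives as $u_1,\dots,u_N$, and let $f_i$ be an admissible field conserving $u_i$.

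Candidates are $\sqrt d$-Lipschitz, so every candidate satisfies

$$g(x)-g(y)\le\rho(x,y)+3\epsilon,\qquad \rho(x,y):=\max_i\big(u_i(x)-u_i(y)\big).\tag{1}$$

Since the list is closed under negation, $\rho$ is a pseudometric.

Given levels $c_{z,i}$ and an ordering $\prec$ of $Z$, define the *cells*

$$P_z=\{x:u_i(x)\le c_{z,i}\text{ for all }i\}.$$

Define $P_z^\circ$ in the same way with strict inequalities. We require

$$\epsilon\le c_{z,i}-u_i(z)\le3\epsilon.\tag{2}$$

Then the sets $P_z^\circ$ cover $\mathbb T^d$, and $\rho(\cdot,z)\le3\epsilon$ on $P_z$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small $\tau>0$, the invariant $H=(H_z)_{z\in Z}$ is

$$H_z=\chi_z\prod_{z'\prec z}(1-\chi_{z'}),\qquad \chi_z=\prod_i\chi\Big(\frac{c_{z,i}-u_i}{\tau}\Big).\tag{3}$$

### 3.2 Step 2: Enforcing the Invariant

A *face* $(z,i)$ is *exposed* at $x$ if $x\in P_z$, $u_i(x)=c_{z,i}$, and $x\notin P_{z'}^\circ$ for all $z'\prec z$. Near $x$, the map $H$ depends only on the functions $u_i$ of the exposed faces. If there are $j$ such faces, let $A$ be the $j\times d$ matrix of their gradients. Near $x$ we use the field

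$$v\quad(j=0),\qquad f_i\quad(j=1),\qquad v-A^\top(AA^\top)^{-1}Av\quad(j\ge2).\tag{4}$$

The last expression is the projection layer of ConCerNet. A partition of unity combines the local fields into one autonomous model $\hat f$.

The projection is small when $A$ is well conditioned. Write $\sigma_1(A)$ for the operator norm and $\sigma_j(A)=\min_{|e|=1}|A^\top e|$, which is zero if $j>d$. The cells are *$\gamma$-transverse* if $\sigma_j(A)>\gamma\,\sigma_1(A)$ at every point, for every set of $j\ge2$ faces exposed there. The main task is to choose the levels and the ordering so that $\gamma$ is large.

## 4. Theory

**Definition 4.1.** A field $\hat f$ is **$\epsilon$-trustworthy** for $f$ if

$$|g(x(t))-g(x(0))|\le\epsilon$$

for every solution of $\dot x=\hat f(x)$, every $t\ge0$, and every $g$ with $\|g\|_s\le1$ and $f\cdot\nabla g=0$.

Solutions exist for all time by Peano's theorem. If they are not unique, the definition covers all of them.

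**Definition 4.2.** The **price** $K_{s,d}(\epsilon)\in[0,\infty]$ is the infimum of the numbers $K$ with the following property. For every $v$ and $\delta>0$ there is a single field $\hat f$ that, for every admissible $f$, is $\epsilon$-trustworthy for $f$ and satisfies $\|\hat f-f\|\le K\delta$.

The **monotone price** $K^\downarrow_{s,d}(\epsilon)$ is defined in the same way, with the requirement $g(x(t))\le g(x(0))+\epsilon$ for all $g$ with $\|g\|_s\le1$ and $f\cdot\nabla g\le0$.

Applying the monotone requirement to $\pm g$ shows that $K_{s,d}\le K^\downarrow_{s,d}$. We can now state the main result. All proofs are in Appendix A.

**Theorem 4.3.** *Let $d\ge2$ and $s>1$.*

*(i) If $s<d-1$, then $K_{s,d}(\epsilon)=K_{s,d}^\downarrow(\epsilon)=\infty$ for all sufficiently small $\epsilon$.*

*(ii) If $s\ge d-1$, both prices are finite for every $\epsilon>0$. If $s=d-1$, then $\log K_{s,d}(\epsilon)/\log(1/\epsilon)\to\infty$ as $\epsilon\to0$.*

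*(iii) If $s>d-1$, put $\kappa=\frac{s-1}{s-d+1}\max\{1,d/s\}$. There is $C=C(s,d)$ such that, for every $\zeta>0$ and all sufficiently small $\epsilon$,*

$$\epsilon^{-\kappa+\zeta}\le K_{s,d}(\epsilon)\le\epsilon^{-\kappa}\log^C(1/\epsilon).$$

*The upper bound is attained by a field that exactly conserves a $C^s$ map $H:\mathbb T^d\to\mathbb R^{2d+1}$, where $H(x)=H(y)$ implies $|g(x)-g(y)|\le\epsilon$ for every candidate $g$.*

**Remark 4.4.** A single candidate can be enforced at cost $\delta$, even at its critical points, because some admissible field already conserves it. The first difficulty arises where the faces of two candidates meet. This is a question about maps $\mathbb R^d\to\mathbb R^2$, for which Sard's theorem needs $d-1$ derivatives.

The transition at $s=d$ reflects a change in the hardest laws. For $s\ge d$ they have gradients of order one. For $d-1<s<d$ they oscillate with amplitude $\epsilon$ on the scale $\epsilon^{1/s}$.

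We next consider learning from data. Let $X_1,\dots,X_n$ be independent uniform states, and observe $f(X_i)$ with independent standard Gaussian noise. For $\beta>1$, let $\mathcal F_\beta$ be the set of fields whose components have $\|\cdot\|_\beta\le1$. Without any conservation requirement, the minimax uniform error has order

$$\delta_n=(\log n/n)^{\beta/(2\beta+d)}$$

(Stone, 1982).

**Theorem 4.5.** *Let $d\ge2$ and $s,\beta>1$.*

*(i) If $s\ge d-1$, then for each $\epsilon>0$ there is an estimator that is $\epsilon$-trustworthy and has uniform error $O(\delta_n)$, with probability tending to one uniformly over $\mathcal F_\beta$.*

*(ii) If $s<\nu<d-1$, there are $\epsilon_0,c>0$ such that, for all large $n$ and every estimator $\hat f$, some $f\in\mathcal F_\beta$ satisfies*

$$\mathbb P_f\Big(\hat f\text{ is }\epsilon_0\text{-trustworthy for }f\ \text{ and }\ \|\hat f-f\|\le c\,n^{-\beta/(2\beta+2\nu-2)}\Big)\le\frac34 .$$

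*Consequently, for $d\ge5$, trustworthy estimators attain the rate $\delta_n$ at every fixed tolerance if and only if $s\ge d-1$.*

## 5. Examples

### 5.1 Two Nearly Identical Systems

On $\mathbb T^2$ with coordinates $(y,z)$, take $f_0=(1,0)$ and $f_1=(1,\mu\cos2\pi y)$ with $\mu$ small. They conserve $\sin2\pi z$ and $\sin(2\pi z-\mu\sin2\pi y)$, respectively.

A trajectory from the origin that reaches $y=1/4$ changes one of these functions by an amount of order at least $\mu$ along the way. If $\epsilon$ is a small multiple of $\mu$, a model that is trustworthy for both systems must therefore halt the motion in $y$. Its error is at least $1$, although the systems differ by only $\mu$. This gives a price of order at least $1/\epsilon$, in agreement with $\kappa\to1$ as $s\to\infty$.

### 5.2 Larger Systems

For $d\ge3$, the variable $y\in\mathbb R^{d-1}$ can be driven along a long, folded, attracting tube. The two laws are locally $z$ and $z-V(y)$, where $V$ rises along the tube but has a very small gradient on it. For $s<d-1$, Whitney's construction gives a fixed rise with an arbitrarily small gradient. The two systems then become arbitrarily close while their laws remain incompatible.

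In dimension four, for instance, a finite price at all tolerances needs $s\ge3$. At $s=4$ the price is $\epsilon^{-3+o(1)}$.

## 6. Discussions

### 6.1 The Constructed Invariant and the True Laws

Zhang et al. (2023) study when a learned invariant is a function of the true law. Trustworthiness needs the reverse relation, and Theorem 4.3(iii) supplies it to within $\epsilon$ for all candidates at once.

The orthogonal projection of $v(x)$ onto $\ker DH(x)$ is at least as close to $v(x)$ as $\hat f(x)$ is. Hence their layer, applied with this $H$, also attains the optimal exponent. The gluing in Step 2 serves to make the field continuous. The true system need not conserve $H$, so the corrected model may have barriers that the true system lacks.

### 6.2 Scope of the Results

The uniform norm is essential to the question. In mean square error, one could freeze the model on a thin neighborhood of the walls of a fine grid and confine every trajectory at negligible cost.

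Our bounds are worst-case, and particular systems can be much cheaper to correct. Step 1 optimizes over an infinite-dimensional class, and we do not show that contrastive training finds a suitable $H$. Theorem 4.5(ii) does not exclude learning at a slower rate below the threshold. It also leaves open whether the rate $\delta_n$ is attainable there when $d=3$ or $4$.

## 7. Conclusion

For vector fields on the torus and laws in the unit $C^s$ ball, $s>1$, unknown conservation laws can be enforced for all time, at every tolerance and at a constant-factor cost, exactly when $s\ge d-1$. Above this threshold we found the optimal exponent of the cost, and projection onto a suitable invariant attains it. Finding such an invariant efficiently remains open.

## References

- Adriazola, J., Kevrekidis, I. G., Kevrekidis, P. G., and Zhu, W. From flow-box invariants to global conservation laws. arXiv:2610.23760, 2026.
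- Alon, N. and Spencer, J. *The Probabilistic Method*, 4th ed. Wiley, 2016.
- Bates, S. M. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.
- Călinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.
- Chen, R. and Tao, M. Data-driven prediction of general Hamiltonian dynamics via learning exactly-symplectic maps. *ICML*, 2021.
- Donaldson, S. K. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44, 1996.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Greydanus, S., Dzamba, M., and Yosinski, J. Hamiltonian neural networks. *NeurIPS*, 2019.
- Ha, S. and Jeong, H. Discovering invariants via machine learning. *Phys. Rev. Research* 3, 2021.
- Hurley, M. Chain recurrence, semiflows, and gradients. *J. Dynam. Differential Equations* 7, 1995.
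- Liu, Z. and Tegmark, M. Machine learning conservation laws from trajectories. *Phys. Rev. Lett.* 126, 2021.
- Matsubara, T. and Yaguchi, T. FINDE: Neural differential equations for finding and preserving invariant quantities. *ICLR*, 2023.
- Miller, G. L., Peng, R., and Xu, S. C. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- Pageault, P. Functions whose set of critical points is an arc. *Math. Z.* 275, 2013.
- Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
- Wang, H. When do conservation laws survive learned representations? Certified horizons for latent world models. arXiv:2606.24945, 2026.
- Wetzel, S. J., et al. Discovering symmetry invariants and conserved quantities by interpreting Siamese neural networks. *Phys. Rev. Research* 2, 2020.
- White, A., Kilbertus, N., Gelbrecht, M., and Boers, N. Stabilized neural differential equations for learning dynamics with explicit constraints. arXiv:2306.09739, 2023.
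- White, A., et al. Projected neural differential equations for learning constrained dynamics. arXiv:2410.23667, 2024.
- Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
- Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
- Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Zhang, W., Weng, T.-W., Das, S., Megretski, A., Daniel, L., and Nguyen, L. M. ConCerNet: A contrastive learning based framework for automated conservation law discovery and trustworthy dynamical system prediction. *ICML*, 2023.

## Appendix A. Supplementary Proofs

Positive constants $c,C$ may change from line to line. They depend only on $s$ and $d$, and on $\nu$, $\beta$ and the order of a derivative where these occur. Lebesgue measure is written $\operatorname{vol}$.

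If $\|g\|_s\le1$, then on a cube of side $r$ its Taylor polynomial $p$ of degree $k$ satisfies

$$|g-p|\le Cr^s,\qquad|\nabla g-\nabla p|\le Cr^{s-1}.\tag{5}$$

We use four standard results.

**(S1) Sard–Bates** (Bates, 1993). The critical values of $u:\mathbb R^d\to\mathbb R^j$ have measure zero if $j<d$ and $u\in C^{d-j,1}$. By Sard's theorem the same holds if $j\ge d$ and $u\in C^1$.

**(S2) Semialgebraic sections** (definable choice and monotonicity in families; van den Dries, 1998). Let $\Sigma\subset\mathbb R^d$ range over a fixed semialgebraic family, and let $p_1,\dots,p_j$ be polynomials of degree at most $k$. Then $p_j(\Sigma)$ is a union of a uniformly bounded number of points and open intervals with the following property. Over each interval there is a $C^1$ curve $x(t)\in\Sigma$ with $p_j(x(t))=t$, along which all coordinates and all $p_i$ are monotone.

**(S3) Algebraic hypersurfaces** (Yomdin & Comte, 2004). Divide a cube in $\mathbb R^d$ into $T^d$ equal closed cubes. The zero set of a nonzero polynomial of degree at most $k$ meets at most $CT^{d-1}$ of them.

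**(S4) Local lemma** (Alon & Spencer, 2016, Lemma 5.1.1, with weights twice the probabilities). Suppose that each of finitely many events is mutually independent of all the events outside a neighborhood containing it, and that the probabilities in each neighborhood sum to at most $1/4$. Then with positive probability no event occurs.

### A.1 From Transverse Cells to a Trustworthy Model

**Lemma A.1.** *Suppose that (2) holds and the cells are $\gamma$-transverse, with $0<\gamma\le1$. For small $\tau$ there is a field $\hat f$ with $DH\,\hat f=0$ and $\|\hat f-v\|\le\sqrt d\,\delta/\gamma$. If $H(x)=H(y)$, then $|g(x)-g(y)|\le9\epsilon$ for every candidate $g$. These conclusions also hold for a linear image of $H$ in $\mathbb R^{2d+1}$.*

*Proof.* Fix $x$. Choose a neighborhood $U_x$ and $\tau_x>0$ such that, for $\tau\le\tau_x$, every factor of $\chi_z$ with $u_i(x)\ne c_{z,i}$ is identically $0$ or identically $1$ on $U_x$.

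Let $z_*$ be the first center with $x\in P_{z_*}^\circ$. On $U_x$ we have $\chi_{z_*}=1$, so $\sum_zH_z=1$ and all later coordinates of $H$ vanish. For $z\prec z_*$, either $x\notin P_z$ and $\chi_z=0$ on $U_x$, or the nonconstant factors of $\chi_z$ belong to faces exposed at $x$. Thus on $U_x$ the map $H$ is a smooth function of the exposed $u_i$, and the field (4) conserves it.

For $j\le1$ this field is within $\delta$ of $v$. For $j\ge2$, shrink $U_x$ so that $\sigma_j(A)>\gamma\sigma_1(A)$ throughout $U_x$. In particular $j\le d$. Each entry of $Av$ satisfies

$$|v\cdot\nabla u_i|=|(v-f_i)\cdot\nabla u_i|\le\delta\,\sigma_1(A).$$

The projection therefore changes $v$ by at most $|Av|/\sigma_j(A)\le\sqrt d\,\delta/\gamma$.

Take a finite subcover, a subordinate partition of unity, and $\tau$ below the corresponding $\tau_x$. Convex combinations preserve both the distance bound and the equation $DH\,\hat f=0$.

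If $H(x)=H(y)$, some coordinate $H_z$ is positive at both points. Both then lie in $P_z$, so $\rho(x,y)\le6\epsilon$. Now apply (1).

Finally, the set $\{H(x)-H(y)\}$ is a Lipschitz image of $\mathbb T^{2d}$, so it is covered by $O(t^{-2d})$ balls of radius $t$. Let $\Pi$ be a matrix with $2d+1$ rows and independent entries uniform on $[-1,1]$. A ball of radius $t$ at distance at least $t_0$ from the origin meets $\ker\Pi$ with probability $O(t^{2d+1})$. Letting $t\to0$ and then $t_0\to0$ shows that $\Pi H$ almost surely has the same fibers as $H$. ∎

### A.2 Two Geometric Estimates

**Lemma A.2.** *Let $2\le j\le d+1$ and $u=(u_1,\dots,u_j)$ with $\|u_i\|_s\le1$. Let $R\subset\mathbb R^d$ be a cube of side $a$ with $a^s\le\epsilon$, and let $J=J_1\times\dots\times J_j$ be a cube of side $\epsilon$. For $0<r\le a$,*

$$\operatorname{vol}\Big(J\cap u\big(\{x\in R:\sigma_j(Du(x))\le r^{s-1}\}\big)\Big)\le C\epsilon^{j-1}a^{d-1}r^{s-d+1}.$$

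*Proof.* At each point in question, one of the gradients is within $\sqrt j\,r^{s-1}$ of a combination of the others with coefficients in $[-1,1]$. At the cost of a factor $j$, assume that it is $\nabla u_j$. Divide $R$ into equal cubes $q$ of side between $r/2$ and $r$.

Fix $q$ and values $y_1,\dots,y_{j-1}$. Let $p_i$ be the Taylor polynomials on $q$. By (5), the relevant points of $q$ with $u_i=y_i$ for all $i<j$ lie in the semialgebraic set $\Sigma\subset q$ defined by

$$|p_i-y_i|\le Cr^s\quad(i<j),\qquad \Big|\nabla p_j-\sum_{i<j}\alpha_i\nabla p_i\Big|\le Cr^{s-1}\ \text{ for some }(\alpha_i)\in[-1,1]^{j-1}.$$

Along a curve given by (S2),

$$1=\nabla p_j\cdot x'(t)\le\sum_{i<j}|(p_i\circ x)'(t)|+Cr^{s-1}|x'(t)|.$$

Integrating and using monotonicity, each interval in (S2) has length at most $Cr^s$. Since $|u_j-p_j|\le Cr^s$, the relevant values of $u_j$ have measure at most $Cr^s$. By Fubini's theorem, $q$ contributes volume at most

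$$Cr^s\epsilon^{j-2}\operatorname{vol}(u_1(q)\cap J_1).\tag{6}$$

Now let $p$ be the Taylor polynomial of $u_1$ on all of $R$. The remainder is at most $C\epsilon$, and its oscillation on each $q$ is at most $Ca^{s-1}r$. Both $u_1(q)$ and $p(q)$ are intervals. Hence

$$\operatorname{vol}(u_1(q)\cap J_1)\le\operatorname{vol}(p(q)\cap J_1')+Ca^{s-1}r,$$

where $J_1'$ is an interval of length $C\epsilon$ that does not depend on $q$. By (S3), almost every number lies in at most $C(a/r)^{d-1}$ of the intervals $p(q)$. Therefore

$$\sum_q\operatorname{vol}(u_1(q)\cap J_1)\le C(\epsilon+a^s)(a/r)^{d-1}.$$

Combine this with (6). ∎

For the rest of A.2 and in A.3, $\epsilon$ is small and the $u_i$ are those of Section 3.1. Put

$$L=8d\log(1/\epsilon),\qquad a=1/\lceil(L^3/\epsilon)^{1/s}\rceil,$$

so that $c\epsilon/L^3\le a^s\le\epsilon/L^3$. Divide the torus into closed *grid cubes* of side $a$. For a grid cube $R$, let $b(R)$ be the least $b\in\{a,2a,4a,\dots\}$ with $\max_i\max_R|\nabla u_i|\le b^{s-1}$. Then $b(R)\le C$, so $b(R)$ takes at most $CL$ values.

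The next lemma says that a $\rho$-ball is thin wherever some candidate has a large gradient.

**Lemma A.3.** *A $\rho$-ball of radius $8\epsilon$ meets at most $CL^3a^{1-d}/b$ grid cubes with $b(R)=b$.*

*Proof.* Let $x_0$ be the center of the ball, and let $c_*<1$ be a small constant fixed below. If $b<a/c_*$, the total number $a^{-d}$ of grid cubes gives the bound. Otherwise, cover $[0,1]^d$ by at most $Cb^{-d}$ cubic blocks of grid cubes, each of side between $c_*b/2$ and $c_*b$.

In one block, let $p_i$ be the Taylor polynomial of $u_i$. Its gradient error is at most $C(c_*b)^{s-1}$. Choose from the $p_i$ a basis of their span with largest absolute determinant. It has at most $\binom{k+d}{d}$ elements. By Cramer's rule, every $p_i$ is a combination of them with coefficients in $[-1,1]$.

Let $R$ be a cube in this block that meets the ball and has $b(R)=b$. Some $|\nabla u_i|$ exceeds $(b/2)^{s-1}$ somewhere on $R$. For small $c_*$, some basis element $p_l$ and some coordinate direction $e$ therefore satisfy $\max_R|\partial_ep_l|\ge cb^{s-1}$. By equivalence of norms on polynomials of bounded degree,

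$$|\partial_ep_l|\ge2c_1b^{s-1}\tag{7}$$

on a subset of $R$ of volume at least $ca^d$. Here $c_1$ does not depend on $c_*$. Fix $c_*$ so that the gradient error is also at most $c_1b^{s-1}$. Throughout $R$ we have

$$|u_l-u_l(x_0)|\le8\epsilon+\sqrt d\,ab^{s-1}\le CL^3ab^{s-1}.\tag{8}$$

On a line through the block in direction $e$, condition (7) defines at most $C$ intervals. On each of them $|\partial_eu_l|\ge c_1b^{s-1}$, so (8) holds on a length of at most $CL^3a$. Thus (7) and (8) define a subset of the block of volume at most $CL^3ab^{d-1}$.

There are boundedly many pairs $(l,e)$, so the block contains at most $CL^3(b/a)^{d-1}$ of the cubes being counted. Sum over the blocks. ∎

### A.3 Proof of the Upper Bound in Theorem 4.3(iii)

Put $\theta=(s-d+1)/(s-1)$ and define $\gamma$ by

$$\gamma^\theta=\epsilon^{\max\{1,d/s\}}L^{-C_0},\tag{9}$$

where $C_0>0$ is chosen at the end. We construct $\gamma$-transverse cells satisfying (2).

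**Random cells.** Let $\lambda=\epsilon/L$ and $G(t)=e^{(t-2\epsilon)/\lambda}$. Set $c_{z,i}=u_i(z)+\xi_{z,i}$, where the $\xi_{z,i}$ are independent and

$$\mathbb P(\xi_{z,i}>t)=e^{-G(t)}.$$

Their density is $Ge^{-G}/\lambda$. Order $Z$ by independent uniform times $t_z\in[0,1]$.

Let $\mathcal T$ be the event that (2) holds for all $z,i$. For small $\epsilon$ we have $|Z|\le\epsilon^{-2d}$ and $N\le\epsilon^{-3d}$. Therefore $\mathbb P(\mathcal T^c)\le2N|Z|e^{-L}\le1/2$.

**Pieces.** In each grid cube $R$, choose a maximal set of points $x_Q$ with mutual $\rho$-distances greater than $\epsilon/L^2$. The compact *pieces* $Q=\{x\in R:\rho(x,x_Q)\le\epsilon/L^2\}$ cover $R$.

By (5), the image of $R$ under $(u_1,\dots,u_N)$ lies within $\ell^\infty$-distance $Ca^s\le\epsilon/(4L^2)$ of a subspace of dimension at most $\binom{k+d}d$. Volume comparison in that subspace shows that a $\rho$-ball of radius $8\epsilon$ contains at most $L^C$ of the points $x_Q$ chosen in $R$.

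Let $B_Q$ be the event that, at some $x\in Q$, some set of $j\in\{2,\dots,d+1\}$ exposed faces has $\sigma_j\le\gamma\sigma_1$. If no $B_Q$ occurs, then at most $d$ faces are exposed at any point and the cells are $\gamma$-transverse.

**The probability of one event.** Fix $Q$ and put

$$G_{z,i}=G(u_i(x_Q)-u_i(z)),\qquad\Lambda_z=\sum_iG_{z,i},\qquad q_z=\exp(-e^{1/L}\Lambda_z),\qquad S=\sum_zq_z.$$

Replacing $x_Q$ by another point of $Q$ changes $G_{z,i}$ by a factor in $[e^{-1/L},e^{1/L}]$. Hence $\mathbb P(Q\subset P_z^\circ)\ge q_z$. The center $z$ nearest to $x_Q$ has $\Lambda_z\le Ne^{-L}\le1$, so $S\ge e^{-2}$.

For $I\subset\{1,\dots,N\}$ define

$$w_{z,I}=\exp(-e^{-1/L}\Lambda_z)\prod_{i\in I}\frac{2G_{z,i}}\lambda .$$

For $1\le l\le d+1$, the sum of $w_{z,I}$ over $|I|=l$ is at most $(2\Lambda_z/\lambda)^l\exp(-e^{-1/L}\Lambda_z)$. If $\Lambda_z\le L$, this is at most $e^3(2L/\lambda)^lq_z$. If $\Lambda_z>L$, it is at most $(2L/\lambda)^le^{-L/2}$. Since $|Z|e^{-L/2}\le1$, we obtain

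$$\sum_z\sum_{|I|=l}w_{z,I}\le C(L/\lambda)^lS.\tag{10}$$

Fix a set $F$ of $j$ faces, with distinct centers $z_1,\dots,z_m$ and nonempty index sets $I_1,\dots,I_m$. Let $u_F$ be the corresponding map into $\mathbb R^j$, and put

$$\Delta_F=u_F\big(\{x\in Q:\sigma_j(Du_F)\le\gamma\sigma_1(Du_F)\}\big).$$

If $F$ witnesses $B_Q$, then three independent events occur:

1. The vector of levels of the faces in $F$ lies in $\Delta_F$.
2. Every other face $(z_l,i)$ of these $m$ cells has level at least $\min_Qu_i$.
3. No other center $z$ with $t_z<\max_lt_{z_l}$ has $Q\subset P_z^\circ$.

By the formulas for the density and the tail, the first two have joint probability at most $\operatorname{vol}(\Delta_F)\prod_lw_{z_l,I_l}$. The third has probability at most

$$\int_0^1mt^{m-1}\prod_{z\notin\{z_1,\dots,z_m\}}(1-tq_z)\,dt\le e^m\int_0^\infty mt^{m-1}e^{-tS}dt=\frac{e^mm!}{S^m}.$$

When we sum over $F$ using (10), the powers of $S$ cancel. This gives a bound with no factor $N$ or $|Z|$:

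$$\mathbb P(B_Q)\le C\sum_{j=2}^{d+1}(L^2/\epsilon)^j\max_{|F|=j}\operatorname{vol}(\Delta_F).$$

Let $R$ be the grid cube of $Q$ and $b=b(R)$. Define $r$ by $r^{s-1}=\sqrt{d+1}\,\gamma b^{s-1}$, so that $\gamma\sigma_1(Du_F)\le r^{s-1}$ on $R$. Since $0<s-d+1<s$, equation (9) gives $r\le C\epsilon^{1/(s-d+1)}\le a$ for small $\epsilon$. Also, $\Delta_F$ lies in a cube of side $\epsilon$. Lemma A.2 now yields

$$\mathbb P(B_Q)\le L^C\epsilon^{-1}a^{d-1}\gamma^\theta b^{s-d+1}.\tag{11}$$

**Avoiding all events.** Condition on $\mathcal T$. The variables remain independent, and each probability increases by a factor of at most $2$. A cell $P_z$ can now meet $Q$ only if $\rho(z,x_Q)\le4\epsilon$, so $B_Q$ depends only on the variables of those centers. It is therefore mutually independent of all $B_{Q'}$ with $\rho(x_Q,x_{Q'})>8\epsilon$.

By (11), the bound on the number of pieces, and Lemma A.3,

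$$\sum_{\rho(x_Q,x_{Q'})\le8\epsilon}\mathbb P(B_{Q'}\mid\mathcal T)\le\frac{L^C\gamma^\theta}{\epsilon}\sum_bb^{s-d}\le\frac{L^C\gamma^\theta}{\epsilon}\max\{1,a^{s-d}\}\le L^{C-C_0}.$$

Choose $C_0$ so that this is at most $1/4$. By (S4), $\gamma$-transverse cells satisfying (2) exist.

Lemma A.1 then gives a field that is $9\epsilon$-trustworthy for every admissible $f$, with error at most $(1+\sqrt d/\gamma)\delta$. It also gives the map $H$. Since $1/\gamma=\epsilon^{-\kappa}L^{C_0/\theta}$, replacing $\epsilon$ by $\epsilon/9$ completes the proof. ∎

### A.4 Proof of Finiteness in Theorem 4.3(ii)

It suffices to bound $K^\downarrow_{s,d}(4\epsilon)$ for $\epsilon\le1$. Let $\omega(\gamma)$ be the supremum of $\operatorname{vol}\,u(\{\sigma_j(Du)\le\gamma\})$ over $2\le j\le d+1$ and all $u:\mathbb T^d\to\mathbb R^j$ with $\|u_i\|_s\le1$.

We claim that $\omega(\gamma)\to0$ as $\gamma\to0$. Otherwise, take $\gamma_l\to0$ and maps $u^{(l)}$, with a common $j$, for which these volumes stay bounded below. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a map $u$ in the same class. Any open neighborhood of the critical values of $u$ eventually contains $u^{(l)}(\{\sigma_j(Du^{(l)})\le\gamma_l\})$. Since $s\ge d-1$ and $j\ge2$, (S1) provides such neighborhoods of arbitrarily small volume. This is a contradiction.

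Repeat the selection of Section 3.1 with monotone candidates, and do not add their negatives. This gives $N\le|Z|^2$ functions $u_i$ and admissible fields $f_i$ with $f_i\cdot\nabla u_i\le0$. The inequality in (1) still holds.

Choose independent $c_i$ uniform on $[0,\epsilon)$. Call $i$ *active* at $x$ if $u_i(x)\in c_i+\epsilon\mathbb Z$. A uniformly shifted copy of $\epsilon\mathbb Z^j$ meets a set $\Delta$ with probability at most $\operatorname{vol}(\Delta)/\epsilon^j$. Choose $\gamma=\gamma(\epsilon,s,d)\le1$ with

$$d\,(|Z|^2/\epsilon)^{d+1}\omega(\gamma)<1 .$$

By a union bound, there are shifts for which every set of $j\ge2$ indices active at a common point has gradient matrix $A$ with $\sigma_j(A)>\gamma$ there. In particular $j\le d$.

Around each $x$, take a neighborhood on which this inequality persists and no further index is active. On it, use $v$ if no index is active at $x$, and use $f_i$ if only $i$ is. Otherwise use

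$$v-A^\top(AA^\top)^{-1}(Av)_+,$$

with the positive part taken entrywise. This field has nonpositive inner product with every active gradient. It is within $d\delta/\gamma$ of $v$, because $v\cdot\nabla u_i\le\sqrt d\,\delta$.

Combine these fields by a finite partition of unity with compact supports. The result satisfies $\|\hat f-v\|\le d\delta/\gamma$. For each $i$, it also satisfies $\hat f\cdot\nabla u_i\le0$ on a neighborhood of $\{u_i\in c_i+\epsilon\mathbb Z\}$. No solution can cross one of these levels upward, so $u_i(x(t))\le u_i(x(0))+\epsilon$. By (1),

$$K^\downarrow_{s,d}(4\epsilon)\le1+d/\gamma.\qquad∎$$

### A.5 Proofs of the Lower Bounds in Theorem 4.3

In $\mathbb R^{d-1}$, let $y^-=(0,\frac12,\dots,\frac12)$ and $y^+=(1,\frac12,\dots,\frac12)$. A *ramp* of height $h>0$, slope $\mu>0$ and width $r>0$ is a smooth function $V$, together with a path $\Gamma\subset[0,1]^{d-1}$ from $y^-$ to $y^+$, such that:

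- $V=0$ near $\{y_1\le0\}$ and $V=h$ near $\{y_1\ge1\}$;
- $|\nabla V|\le\mu$ within distance $r$ of $\Gamma$.

The basic example is $V_0(y)=\chi(3y_1-1)$ with the straight segment $\Gamma_0$. The next lemma is a finite-stage form of Whitney's construction.

**Lemma A.4.** *Let $d\ge3$. For values $\nu\in(1,d-1)$ arbitrarily close to $d-1$, there are $\varrho\in(0,1)$ and ramps $V_l$, $l\ge0$, of height $1$, slope $C\varrho^{l(\nu-1)}$ and width $c\varrho^l$. They are constant on fixed neighborhoods of $y^\pm$. The derivatives of order $j\ge0$ of $V_{l+1}-V_l$ are bounded by $C\varrho^{l(\nu-j)}$.*

*Proof.* For a large integer $T$, divide the unit cube into $M=T^{d-1}$ equal cubes. At their centers place cubes $Q_1,\dots,Q_M$ of side $\varrho=1/(3T)$. Define $\nu$ by $M\varrho^\nu=1$. Then $\nu\uparrow d-1$ as $T\to\infty$. Let $S_i$ be the positive homothety taking the unit cube to $Q_i$.

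Choose disjoint polygonal arcs in the unit cube: $A_0$ from $y^-$ to $S_1y^-$, $A_i$ from $S_iy^+$ to $S_{i+1}y^-$ for $0<i<M$, and $A_M$ from $S_My^+$ to $y^+$. They are to meet the small cubes and the outer boundary only at their endpoints. They can be drawn in this order because $d-1\ge2$ and, until the last arc is drawn, the chain of arcs and cubes touches the boundary only once. The remaining region therefore stays connected.

Choose a smooth $V_1$ that equals

- $V_0$ near the complement of the open unit cube;
- $(i-1+V_0\circ S_i^{-1})/M$ near $Q_i$;
- $i/M$ near $A_i$.

These closed sets meet only at endpoints of arcs, and the prescriptions agree near those points. So $V_1$ exists.

Recursively, let $V_{l+1}=(i-1+V_l\circ S_i^{-1})/M$ on $Q_i$ and $V_{l+1}=V_1$ elsewhere. Every $V_l$ equals $V_0$ outside a fixed compact subset of the open unit cube, so these functions are smooth. Let $\Gamma_{l+1}$ consist of the arcs $A_i$ and the paths $S_i\Gamma_l$.

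The recursive formula holds on a fixed neighborhood of each $Q_i$, and $V_{l+1}$ is constant on a fixed neighborhood of each $A_i$. Starting from a small width $c$, each step therefore multiplies the width by $\varrho$ and the slope by $1/(M\varrho)=\varrho^{\nu-1}$.

Finally, $V_{l+1}-V_l$ is a sum of disjointly supported translates of $M^{-l}(V_1-V_0)(\cdot/\varrho^l)$. This gives the derivative bounds. ∎

Interpolating between derivatives of orders $k$ and $k+1$ gives $\|V_{l+1}-V_l\|_s\le C\varrho^{l(\nu-s)}$. Hence

$$\|V_l\|_s\le C\quad(s<\nu),\qquad\|V_l\|_s\le C\varrho^{l(\nu-s)}\quad(s>\nu).\tag{12}$$

**Tubes.** Consider a chain of $\ell$ distinct lattice cubes of side $a$ in $\mathbb R^e$, in which consecutive cubes share a face. Place in each cube a congruent copy of one of two fixed smooth pieces, a straight pipe or an elbow, both straight near their ends. This gives an embedding $E:(0,\ell)\times B\to\mathbb R^e$, where $B$ is the open unit ball of $\mathbb R^{e-1}$. Its $i$-th unit segment lies in the $i$-th cube. The derivatives of $E/a$ and of its inverse are bounded independently of $a$ and of the chain.

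**Lemma A.5.** *Let $\Gamma\subset\mathbb R^{d-1}$ be a path whose endpoints are at distance at least $1$, and let $0<r\le1$. There are a smooth field $w$ supported within $r$ of $\Gamma$, a point $y_0$ within $r$ of its start, and a finite time $T$ with the following properties.*

*(a) The derivatives of $w$ of order $j\ge0$ are bounded by $Cr^{-j}$.*

*(b) Suppose that a $C^1$ curve on $[0,t_1]$ starts at $y_0$, satisfies $|\dot y-w(y)|\le c_0$, and does not come within $r$ of the end of $\Gamma$. Then it stays within $r$ of $\Gamma$, and $t_1<T$. Here $c_0>0$ depends only on $d$.*

*Proof.* The closed lattice cubes of side $r'=r/(10d)$ that meet $\Gamma$ are connected through faces. Take a shortest chain of them joining the endpoints. Its length is $\ell\ge10$. Form its tube, with coordinates $(t,\omega)$.

Let $w$ be the push-forward of $(1,-\omega)/r'$, multiplied by a compactly supported cutoff that equals $1$ on $[1,\ell-1]\times\{|\omega|\le\frac12\}$ and has bounded derivatives in these coordinates. This gives (a).

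Let $y_0$ have coordinates $(2,0)$. Where the cutoff equals $1$, the curve in (b) satisfies

$$r'(\dot t,\dot\omega)=(1,-\omega)+O(c_0).$$

For small $c_0$, the coordinate $t$ increases at rate at least $1/(2r')$, and $|\omega|$ decreases whenever it equals $\frac12$. So the curve stays in this region until $t=\ell-1$, which takes time less than $2\ell r'$. At that moment it is in the last cube, within $r$ of the end of $\Gamma$. ∎

**Lemma A.6.** *Let $V$ be a ramp of height $h$ and slope $\mu$ with $\|V\|_s\le1$, and let $1\le m\le1/h$ be an integer. There are smooth fields $f_0,f_1$ on $\mathbb T^d$ with $\|f_0-f_1\|\le C\mu$ such that, for*

$$\epsilon\le c\,m^{1-s/d}h,$$

*no field $\hat f$ with $\|\hat f-f_0\|\le c$ is $\epsilon$-trustworthy for both. In particular, $K_{s,d}(\epsilon)\ge c/\mu$.*

*Proof.* Join $m$ ramps by setting $W(y)=\sum_{l=0}^{m-1}V(y-le_1)$, and concatenate their paths. The gradients of the summands are supported in disjoint slabs, and $mh\le1$. Hence $\|W\|_s\le C$.

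Choose $r\le\frac12$ so small that $|\nabla W|\le2\mu$ within $r$ of the path, $W=0$ within $r$ of its start, and $W=mh$ within $r$ of its end. Take $w$ and $y_0$ from Lemma A.5.

Use coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ on the box

$$\Omega=[-1,m+1]\times[-1,2]^{d-2}\times[-1,1].$$

Inside $(0,1)^d$, take a back-and-forth chain of $m+8$ cubes of side $a\asymp m^{-1/d}$. After a shift and a fixed rescaling of the cross-section, its tube gives an embedding $E$ of the $2$-neighborhood of $\Omega$.

Let $\psi$ be a cutoff with bounded derivatives, equal to $1$ on $\Omega$ and supported in its $1$-neighborhood. Let $\phi$ be a fixed cutoff equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For $i=0,1$ define

$$g_i=c_1a^s\big[\psi\cdot(z-iW(y))\big]\circ E^{-1},\qquad F_i=\phi(z)\big(w(y),\ i\,w(y)\cdot\nabla W(y)\big).$$

Let $f_i$ be the push-forward of $F_i/a$ under $E$. Extend $f_i$ and $g_i$ by zero.

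The support of $F_i$ lies in the interior of $\Omega$, so $f_i\cdot\nabla g_i=0$. Also $\|f_0-f_1\|\le C\mu$.

For small $c_1$ we have $\|g_i\|_s\le1$. Indeed, derivatives of order $j\le k$ are at most $Cc_1a^{s-j}$. The Hölder bound follows from the chain rule for points closer than $ca$, and from the bound $Cc_1a^{s-k}$ for points farther apart.

Suppose that $\hat f$ is $\epsilon$-trustworthy for both fields, with $\epsilon\le c_1a^smh/4$. Follow a solution from $E(y_0,0)$. As long as it stays in $E(\Omega)$,

$$|z|\le mh/4,\qquad|z-W(y)|\le mh/4.\tag{13}$$

In particular $|z|\le\frac14$ and $\phi(z)=1$. After rescaling time by $a$, we get $|\dot y-w(y)|\le C\|\hat f-f_0\|$.

If this is at most $c_0$, Lemma A.5 and (13) show that the solution cannot reach $E(\partial\Omega)$ before $y$ comes within $r$ of the end of the path. They also show that $y$ gets there in finite time. At that moment $W(y)=mh$, which contradicts (13).

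For the last assertion, take $v=f_0$ and $\delta=C\mu$ in Definition 4.2. ∎

**Proof of Theorem 4.3(i).** Take $\nu>s$ in Lemma A.4. By (12), a fixed small multiple of $V_l$ has $\|\cdot\|_s\le1$ for all $l$. These ramps have a fixed height, and their slopes tend to zero. Lemma A.6 with $m=1$ gives $K_{s,d}(\epsilon)=\infty$ for small $\epsilon$. The same follows for $K_{s,d}^\downarrow$. ∎

**Proof of the lower bound in Theorem 4.3(iii).** Let $d\ge3$, so that $s>d-1>\nu$. By (12), the ramp $hV_l$ with $h=c\varrho^{l(s-\nu)}$ has $\|\cdot\|_s\le1$. Its slope is at most

$$Ch^{(s-1)/(s-\nu)}.$$

For $d=2$, the ramps $hV_0$ with $h=c2^{-l}$ satisfy the same bound with $\nu=1$.

Take $m=1$ if $s\ge d$, and $m=\lfloor1/h\rfloor$ if $s<d$. Lemma A.6 then applies whenever $\epsilon\le ch^{\min\{1,s/d\}}$. The available heights form a geometric sequence, so for small $\epsilon$ this condition can be met with $h\le C\epsilon^{\max\{1,d/s\}}$. Therefore

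$$K_{s,d}(\epsilon)\ge c\,\epsilon^{-\frac{s-1}{s-\nu}\max\{1,d/s\}}.$$

For $d=2$ the exponent is $\kappa$. For $d\ge3$ it tends to $\kappa$ as $\nu\uparrow d-1$. ∎

**Proof of the growth statement in Theorem 4.3(ii).** Let $s=d-1$, so that $d\ge3$. For $s'>s$ we have $\|g\|_s\le C\|g\|_{s'}$ on the torus. Hence $K_{s,d}(\epsilon)\ge K_{s',d}(C\epsilon)$. The exponent in part (iii) tends to infinity as $s'\downarrow d-1$. ∎

### A.6 Proof of Theorem 4.5

**(i)** Take a standard continuous regression estimator $v_n$ whose uniform error is at most $C\delta_n$, with probability tending to one uniformly over $\mathcal F_\beta$ (Stone, 1982). Round it, to within $\delta_n$, to a fixed countable dense set of fields, so that the next step is measurable. Then apply the correction of Theorem 4.3(ii) with $\delta=(C+1)\delta_n$.

**(ii)** Increasing $\nu$ strengthens the claim, so we may assume that $\nu$ is one of the values in Lemma A.4. Apply Lemma A.6 with $m=1$ to a fixed small multiple of $V_l$. This gives a tolerance $\epsilon_0$ independent of $l$. In its proof we may take $r=c\varrho^l$. Then $\|f_0-f_1\|\le Cr^{\nu-1}$.

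By Lemma A.5, the derivatives of order $j$ of $w$ are at most $Cr^{-j}$. By Lemma A.4 and $\nu>1$, the same holds for $\nabla V_l$. Thus the components of $f_0$ and $f_1$ have $\|\cdot\|_\beta\le Cr^{-\beta}$. With $\eta=cr^\beta$, both $\eta f_0$ and $\eta f_1$ belong to $\mathcal F_\beta$.

The Kullback–Leibler divergence between the two distributions of the data is

$$\frac{n\eta^2}{2}\int_{\mathbb T^d}|f_0-f_1|^2\le Cn\,r^{2\beta+2\nu-2}.$$

Choose the least $l$ for which the right side is at most $\frac12$. Then $\eta\asymp n^{-\beta/(2\beta+2\nu-2)}$. By Pinsker's inequality, the total variation distance is at most $\frac12$.

Let $\mathcal E_i$ be the event that $\hat f$ is $\epsilon_0$-trustworthy for $\eta f_i$ and $\|\hat f-\eta f_i\|\le c\eta$. Multiplying a field by a positive constant changes neither its orbits nor its conserved quantities. So Lemma A.6, applied to $\hat f/\eta$, shows that $\mathcal E_0$ and $\mathcal E_1$ are disjoint. Hence

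$$\mathbb P_{\eta f_0}(\mathcal E_0)+\mathbb P_{\eta f_1}(\mathcal E_1)\le\tfrac32,$$

and one of the two probabilities is at most $\frac34$.

Finally, if $d\ge5$ and $s<d-1$, choose $\nu$ with $\max\{s,d/2+1\}<\nu<d-1$. Then $2\nu-2>d$, so the rate in (ii) is polynomially slower than $\delta_n$. Together with (i), this proves the last assertion. ∎
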